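# Seed dependence of wide bilevel extreme learning machines: A limit law and logarithmic lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** The bilevel extreme learning machine of Suantai and Janngam fits a LASSO on $L$ Gaussian ReLU neurons and returns the solution of least Euclidean norm. Its small observed variation across random seeds has been attributed to its width. We determine how far this explanation holds for exact solutions. For every fixed training set and every fixed positive value of a rescaled penalty, we prove that the trained network converges in law as $L\to\infty$. We identify the limit and give a necessary and sufficient condition for it to be deterministic. The upper-level objective has no effect on the limit. In the same regime, unless the network is zero, the fitted values from two seeds differ in probability by at least order $1/\log L$, and this order is attained. Finally, in each input dimension $d\ge4$, we construct an open set of eight-point training sets on which, for all sufficiently small rescaled penalties, the test accuracy for a fixed test distribution tends in law to $1$ or $0$, with probability $1/2$ each.

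**Keywords:** convex bilevel optimization; extreme learning machine; extreme values; LASSO; lower bound; random features

**Mathematics Subject Classification:** 60G70, 62J07, 68T07, 90C25, 90C31

## 1. Introduction

A diagnostic classifier should depend on its training data and not on the seed of a random number generator. In an extreme learning machine (ELM) [1], the hidden layer is drawn at random and never trained, and the usual protection is to make it wide. This paper examines that protection for the bilevel ELM of Suantai and Janngam [2].

Given inputs $x_1,\dots,x_N\in\mathbb R^d$ and sample weights $\omega_i>0$, put
$$\xi_i=\sqrt{\omega_i}\,(x_i,1),\qquad h(w)=(\langle \xi_i,w\rangle_+)_{i=1}^N\quad(w\in\mathbb R^{d+1}).$$
The weights and bias of neuron $j$ form the vector $\sigma g_j$, where $g_1,\dots,g_L$ are independent standard Gaussian vectors. The training problem of [2] separates over the outputs. For one output, with weighted target $t\in\mathbb R^N$, it reads
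$$\min_{\beta\in S_*}\tfrac12\|\beta\|^2,\qquad S_*=\operatorname*{argmin}_{\beta\in\mathbb R^L}\Big\|\sum_j\beta_jh(\sigma g_j)-t\Big\|^2+\lambda\|\beta\|_1. \tag{1.1}$$
Suantai and Janngam prove that their double-inertial method converges to the solution of (1.1). They use the upper level for stability and explain the small variation across ten seeds by the width [2, Sections 4.1 and 5.4.1]. A natural strengthening would assert that the trained network becomes independent of the seed as $L\to\infty$.

For quadratic penalties, this is the principle behind the random features of Rahimi and Recht [3]. Celentano, Misiakiewicz, and Montanari [4] extended it, under regularity assumptions and with polynomial rates, to minimum $\ell_p$-norm interpolation with $p>1$. For $p=1$, they proved a computational hardness result, which does not describe the limit on a fixed training set. Wang, Donhauser, and Yang [5] obtained logarithmic rates for a different quantity, the risk of minimum $\ell_1$-norm interpolation in a Gaussian linear model.

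The deterministic problem in which all neurons are available is better understood. De Dios and Bruna [6] and Del Grande, Brune, and Carioni [7] studied the finite support of its solutions. Mishkin and Pilanci [8] described the solution set as a polytope, and Kim, Mishkin, and Pilanci [9] gave a dual description and examples of nonuniqueness. These results do not say which solution a random hidden layer selects.

The answer depends on $\lambda$ and $\sigma$ through the *effective penalty*
$$\kappa=\frac{\lambda}{2\sigma\sqrt{2\log L}}. \tag{1.2}$$
Our results concern exact minimizers, fixed training data, and Gaussian ReLU neurons.

(i) For every training set and fixed $\kappa>0$, the network has a limit in law. A linear functional with integer coefficients selects a face of the solution polytope, and a convex program on Poisson points selects a point of that face. The limit is deterministic exactly when the face represents a single function (Theorem 3.2).

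(ii) For fixed $\kappa>0$, nonzero fitted vectors vary between seeds by at least order $1/\log L$ (Theorem 3.4). The networks vary by exactly order $1/\sqrt{\log L}$ if the infinite-width solution is unique and uses a nonconstant neuron of index less than $d$, in the sense of Definition 2.4 (Theorem 3.6).

(iii) Under regularity and spanning conditions, the limit maximizes a linear functional with independent Gumbel coefficients. This also covers vanishing effective penalties (Theorem 3.7).

(iv) For $d\ge4$ and small effective penalties, there is an open set of training sets on which a fair coin asymptotically decides between test accuracy $1$ and test accuracy $0$ (Theorem 4.1).

To our knowledge, no limit law of this kind has been published. Several ingredients have precedents. Rescaling a discretized LASSO around a continuous solution follows Duval and Peyré [10], who treated deterministic grids. The Poisson scaling is related to that of Gaussian polytopes [11]. The proof of Theorem 3.4 is an anti-concentration argument for maxima in the spirit of [12]. Optimization under Gumbel perturbations is used as a sampling device in [13].

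Section 2 develops the tools, Section 3 proves the general results, Section 4 constructs the classifier, and Section 5 concludes.

## 2. Preliminaries

Let $d\ge1$, $L\ge2$, $b=\sqrt{2\log L}$, and $w_j=g_j/b$. The map $h$ is positively homogeneous and $\|\Xi\|$-Lipschitz, where $\Xi$ has rows $\xi_i$. With $\gamma=\sigma b\beta$, the lower level of (1.1) becomes
$$\min_\gamma\ \tfrac12\|z-t\|^2+\kappa\|\gamma\|_1,\qquad z=\sum_j\gamma_jh(w_j). \tag{2.1}$$
For $\hat\nu=(t-z)/\kappa$, its optimality conditions are
$$|\langle\hat\nu,h(w_j)\rangle|\le1,\qquad \langle\hat\nu,h(w_j)\rangle=\operatorname{sgn}\gamma_j\ \text{ if }\gamma_j\ne0. \tag{2.2}$$

We write $f_L(x)=\sum_j\gamma_j\langle w_j,(x,1)\rangle_+$ for **any** measurable choice of minimizer, so all results hold for every upper-level objective. A prime on $f_L$, $z$, $\hat\nu$, or a neuron denotes an independent run. Functions are compared in the norm
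$$\|f\|_*=\sup_x\frac{|f(x)|}{\sqrt{1+\|x\|^2}}.$$

The Gaussian tail bound shows that, with probability tending to one,
$$\max_j\|w_j\|^2\le1+1/b. \tag{2.3}$$
By (2.2), $f_L=0$ with probability tending to one if $\kappa\to\infty$. This happens for fixed $\lambda$ and the variance $\sigma^2=2/(d+L)$ of [2], so we consider bounded effective penalties.

**Lemma 2.1.** (Hoffman [14]) *If $P=\{c\ge0:Ac=y\}$ is nonempty, there is a constant $C$ such that $\operatorname{dist}(m,P)\le C\|Am-y\|$ for all $m\ge0$.*

**Definition 2.2.** A vector $\nu\in\mathbb R^N$ is a *certificate* if $\eta(w):=\langle\nu,h(w)\rangle$ satisfies $|\eta(w)|\le\|w\|$ for all $w$. Its *contact points* are the unit vectors $u$ with $|\eta(u)|=1$.

Two distinct contact points $u,\tilde u$ with the same value of $\eta$ and the same signs of all $\langle\xi_i,\cdot\rangle$ would give $|\eta(u+\tilde u)|=2>\|u+\tilde u\|$. Hence there are finitely many contact points $u_1,\dots,u_K$. Put
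$$\epsilon_k=\eta(u_k),\qquad a_k=\epsilon_kh(u_k),\qquad A=[a_1,\dots,a_K],\qquad f_c(x)=\sum_k\epsilon_kc_k\langle u_k,(x,1)\rangle_+.$$
Since $\langle\nu,a_k\rangle=1$,
$$\sum_kc_k=\langle\nu,Ac\rangle. \tag{2.4}$$

The *infinite-width problem* is (2.1) with the $w_j$ replaced by an arbitrary finite family of unit vectors, which is optimized as well. We use its known dual description.

**Lemma 2.3.** [8, 9] *For $\kappa>0$, the infinite-width problem has a solution and a unique optimal fitted vector $y$. The vector $\nu=(t-y)/\kappa$ is a certificate, and the solutions are the networks $f_c$ with $c$ in the polytope*
$$P=\{c\in\mathbb R_+^K:Ac=t-\kappa\nu\}. \tag{2.5}$$
*Conversely, a certificate for which (2.5) is nonempty equals this $\nu$.*

Fix a certificate. There are disjoint open circular cones $C_k$ around $u_k$ and $\delta\in(0,1/2)$ such that $\epsilon_k\eta\ge0$ on $C_k$ and $|\eta(w)|\le(1-2\delta)\|w\|$ outside their union. Taking the cones narrow, we also have
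$$\epsilon_kh(ru_k+\zeta)=ra_k+B_k(\zeta)\qquad(ru_k+\zeta\in C_k,\ \zeta\perp u_k).$$
Here the $i$th entry of $\epsilon_kB_k(\zeta)$ is $\langle\xi_i,\zeta\rangle$, $\langle\xi_i,\zeta\rangle_+$, or $0$, according as $\langle\xi_i,u_k\rangle$ is positive, zero, or negative. Thus, on $C_k$,
$$\epsilon_k\eta(ru_k+\zeta)=r-\psi_k(\zeta),\qquad \psi_k:=-\langle\nu,B_k\rangle.$$
The function $\psi_k$ is positively homogeneous and piecewise linear on $u_k^\perp$. It is nonnegative because $1-s\psi_k(\zeta)\le(1+s^2\|\zeta\|^2)^{1/2}$ for small $s>0$.

**Definition 2.4.** The *index* of $u_k$ is $q_k=d-\dim\{\zeta\perp u_k:\psi_k(\zeta)=0\}$. We put $p_k=q_k+1$.

The index is at most the number of training inputs on the neuron's kink, that is, with $\langle\xi_i,u_k\rangle=0$. Indeed, on the subspace orthogonal to those $\xi_i$, the function $\psi_k$ is linear and nonnegative, hence zero.

To a neuron $g_j=r_ju_k+\zeta_j\in C_k$, with $\zeta_j\perp u_k$, attach the *mark* $(H_j,\zeta_j)$. Its *height* $H_j$ is defined by
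$$1-\epsilon_k\eta(w_j)=b^{-2}(p_k\log b-H_j). \tag{2.6}$$
It follows that
$$r_j-b=\psi_k(\zeta_j)+\frac{H_j-p_k\log b}{b},\qquad \epsilon_kh(w_j)=a_k+\frac{v_j}{b}, \tag{2.7}$$
where $v_j=B_k(\zeta_j)+(r_j-b)a_k$. For $T>0$, let
$$W_T=\{(H,\zeta):H>-T(1+\|\zeta\|)\}.$$

**Lemma 2.5.** *There are finite nonzero measures $\pi_k$ on $\{\psi_k=0\}$, with all exponential moments, such that the following holds. For each $T$, the finite configurations of marks in $W_T$ from $C_1,\dots,C_K$ converge jointly in law to the restrictions of independent Poisson processes $\Pi_k$ with intensities $e^{-H}dH\,\pi_k(d\zeta)$. Each $\pi_k$ is a finite sum of measures with densities on cones of dimension $d-q_k$.*

*Proof.* Let $\Gamma$ be the standard Gaussian measure on $u_k^\perp$, and set
$$\pi_k^b=(2\pi)^{-1/2}b^{q_k}e^{-b\psi_k}\Gamma .$$
Divide $u_k^\perp$ into simplicial cones on which $\psi_k$ is linear. In one such cone, write $\zeta=\sum_{l=1}^ds_le_l$ with $s_l\ge0$, where $\psi_k(e_l)>0$ exactly for $l\le n$. The least value of $n$ over the cones is $q_k$.

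Substitute $s_l/b$ for $s_l$ when $l\le n$. The density of $\pi_k^b$ becomes a constant times
$$b^{q_k-n}\exp\Big(-\sum_{l\le n}\psi_k(e_l)s_l-\tfrac12\|\zeta\|^2\Big).$$
Since $\|\zeta\|^2$ dominates a positive multiple of $\sum_{l>n}s_l^2$, dominated convergence applies to every continuous test function of at most exponential growth. The integrals converge to those of a measure $\pi_k$ of the stated form.

By (2.7) and $L=e^{b^2/2}$, the mean measure of the marks from $C_k$ is
$$\mathbf 1_{C_k}(ru_k+\zeta)\,e^{-(r-b)^2/2}\,e^{-H}dH\,\pi_k^b(d\zeta).$$
The product of the first two factors is at most one. It converges locally uniformly to $e^{-\psi_k^2/2}$, which equals one on the support of $\pi_k$. The exponential moments give tightness on $W_T$, whose boundary is null for the limit. Hence the mean measures converge weakly on $W_T$. The neurons are independent and the cones are disjoint, so the binomial-to-Poisson limit proves the claim. □

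We call the mark of greatest height in a cone or a process its *top mark*, written $(G_k,Z_k)$. By Lemma 2.5, the top marks converge in law. In the limit, all $G_k$ and $Z_k$ are independent, and $G_k$ is a standard Gumbel variable shifted by the logarithm of the mass of $\pi_k$.

With $y=t-\kappa\nu$, expanding the square shows that the objective in (2.1) is a constant plus $\kappa\Phi$, where
$$\Phi(\gamma)=\frac{\|z-y\|^2}{2\kappa}+\sum_j\big(|\gamma_j|-\gamma_j\eta(w_j)\big).$$
Call $\gamma_j$ *aligned* if $w_j\in C_k$ and $\epsilon_k\gamma_j>0$ for some $k$. Let $m_k$ be the sum of $|\gamma_j|$ over the aligned coefficients in $C_k$.

**Lemma 2.6.** *Let $\gamma$ solve (2.1). Suppose that (2.3) holds and that $\kappa$, $\|\gamma\|_1$, and $b\Phi(\gamma)$ are at most $C_0$. Then, for large $L$,*
$$b^2\Phi(\gamma)\ge\frac{b^2\|z-y\|^2}{2\kappa}+\langle p,m\rangle\log b-\sum_{\rm aligned}|\gamma_j|H_j, \tag{2.8}$$
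$$\|Am-y\|+\|f_L-f_m\|_*\le Cb^{-1/2}, \tag{2.9}$$
*where $C$ depends only on $C_0$, the data, and $\nu$. Moreover, (2.8) is an identity for any vector whose nonzero coefficients are all aligned.*

*Proof.* For large $L$, a nonaligned term of $\Phi$ is at least $\delta|\gamma_j|$. Together with (2.6), this gives (2.8), and (2.6) alone gives the last assertion. An aligned term is at least
$$|\gamma_j|(1-\langle u_k,w_j\rangle)\ge\tfrac12|\gamma_j|\big(\|w_j-u_k\|^2-1/b\big).$$
Consequently, $\|z-y\|^2$, the nonaligned mass, and $\sum_{\rm aligned}|\gamma_j|\|w_j-u_k\|^2$ are all $O(1/b)$. The Cauchy–Schwarz inequality gives (2.9). □

## 3. Main results

Fix a training set and $\kappa>0$, and take $\nu,y,P$ from Lemma 2.3. Define
$$P_0=\operatorname*{argmin}_{c\in P}\sum_kq_kc_k,\qquad \mathcal K=\{\theta(y-Am):\theta\ge0,\ m\in\mathbb R_+^K\}.$$
By (2.4), $P_0$ is also the face on which $\langle p,\cdot\rangle$ attains its minimum $p^*$ over $P$. The set $\mathcal K$ is a closed convex cone, since it is generated by a polyhedron containing zero.

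Enumerate the points of $\Pi_1,\dots,\Pi_K$, letting $k(j)$ be the process containing point $j$. For finitely supported $\alpha\ge0$, put $m_k(\alpha)=\sum_{k(j)=k}\alpha_j$. The limit problem is
$$\min_{\alpha\ge0,\ m(\alpha)\in P_0}\ \Psi(\alpha):=\frac1{2\kappa}\operatorname{dist}\Big(\sum_j\alpha_jB_{k(j)}(\zeta_j),\mathcal K\Big)^2-\sum_j\alpha_jH_j. \tag{3.1}$$

**Lemma 3.1.** *Almost surely, (3.1) has a unique solution $\alpha^*$. If the top marks are bounded by $R$, its support lies in $W_T$, where $T$ depends only on $R$, $\kappa$, and the data.*

*Proof.* Restrict (3.1) to the finitely many points in $W_n$, for an integer $n>R$. The feasible set is nonempty and compact. The negative of the optimal value is a finite convex function of the heights, and every minimizer is a subgradient of it. This function is differentiable almost everywhere. Given the number of points, their processes, and the $\zeta_j$, the heights have a joint density. Hence the restricted minimizer is almost surely unique.

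Comparison with a feasible vector supported on the top marks bounds the distance in (3.1) by a constant independent of $n$. Moving a small mass from a support point $j$ to the top mark of its process cannot decrease $\Psi$. Therefore,
$$G_k-H_j\le C\|B_k(Z_k)-B_k(\zeta_j)\|\le C(1+\|\zeta_j\|).$$
The support thus lies in some $W_T$ independent of $n$, and the restricted minimizers coincide for all large $n$. □

Write $\mathbf c=m(\alpha^*)$.

**Theorem 3.2.** *For every training set and every fixed $\kappa>0$, the network $f_L$ converges in law to $f_{\mathbf c}$. The support of the law of $\mathbf c$ lies in $P_0$ and contains every vertex of $P_0$. Consequently, $\|f_L-f_L'\|_*\to0$ in probability if and only if all $c\in P_0$ represent the same function.*

*Proof.* Let $E_R$ be the event that (2.3) holds and that every cone has a top mark with $|G_k|,\|Z_k\|\le R$. By Lemma 2.5,
$$\lim_{R\to\infty}\liminf_{L\to\infty}\mathbb P(E_R)=1. \tag{3.2}$$
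In Steps 1–3, we work on $E_R$ with $L$ large, and constants may depend on $R$. Let $j_k$ be the top neuron in $C_k$.

**Step 1: Estimate of the fitted vector.** Take $c\in P_0$ and give neuron $j_k$ the coefficient $\epsilon_kc_k$. By (2.6) and (2.7), this vector satisfies $b^2\Phi\le p^*\log b+C$. The minimizer $\gamma$ satisfies the same bound, as well as $\|\gamma\|_1\le\|t\|^2/(2\kappa)$. Lemmas 2.6 and 2.1 now give
$$\operatorname{dist}(m,P)\le Cb^{-1/2},\qquad(\langle p,m\rangle-p^*)\log b\ge-o(1). \tag{3.3}$$
All heights are at most $R$, so (2.8) yields
$$\frac{b^2\|z-y\|^2}{2\kappa}+(\langle p,m\rangle-p^*)\log b\le C.$$
Hence
$$\|z-y\|\le C/b,\qquad\operatorname{dist}(m,P_0)\to0. \tag{3.4}$$

**Step 2: Localization of the active neurons.** By (3.4), $\|\hat\nu-\nu\|\le C/b$. If $\gamma_j\ne0$, then (2.2) gives $\operatorname{sgn}(\gamma_j)\eta(w_j)=1+O(1/b)$. Thus $\gamma_j$ is aligned in some $C_k$. Applying (2.2) to $j$ and $j_k$, we obtain
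$$0\le b^2\epsilon_k\langle\hat\nu,h(w_j)-h(w_{j_k})\rangle=H_j-G_k+b\langle\hat\nu-\nu,v_j-v_{j_k}\rangle.$$
By (2.7), this implies
$$0\le G_k-H_j\le C(1+\|\zeta_j\|)+C(G_k-H_j)/b.$$
All active marks therefore lie in $W_T$ for some $T>R$ independent of $L$. Enlarge $T$ so that Lemma 3.1 applies too.

**Step 3: Passage to the limit.** By Lemma 2.5 and Skorokhod's theorem, we may couple the layers so that their marks in $W_T$ converge almost surely to the Poisson points in $W_T$. The remaining neurons are drawn from their conditional law. Fix such an outcome and let $L\to\infty$ through widths for which $E_R$ holds.

For aligned coefficients on these marks, with absolute values $\alpha$, the quantity $b^2\Phi-p^*\log b$ equals
$$\Psi_L(\alpha)=\frac1{2\kappa}\Big\|\sum_j\alpha_jv_j-b\big(y-Am(\alpha)\big)\Big\|^2+\big(\langle p,m(\alpha)\rangle-p^*\big)\log b-\sum_j\alpha_jH_j.$$
By Step 2, $\alpha^L=(|\gamma_j|)$ minimizes $\Psi_L$. The limiting marks satisfy $\psi_{k(j)}(\zeta_j)=0$, so $v_j\to B_{k(j)}(\zeta_j)$.

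Suppose that $\alpha^L\to\alpha$ along a subsequence. Then $m(\alpha)\in P_0$ by (3.4). Since $b(y-Am(\alpha^L))\in\mathcal K$, estimate (3.3) gives
$$\liminf\Psi_L(\alpha^L)\ge\Psi(\alpha).$$

Conversely, let $\theta(y-A\tilde m)$ be the point of $\mathcal K$ attaining the distance in $\Psi(\alpha^*)$. Let $\tilde\alpha$ put mass $\tilde m_k$ on the $k$th top mark, and set
$$\bar\alpha^L=(1-\theta/b)\alpha^*+(\theta/b)\tilde\alpha.$$
Then $b(y-Am(\bar\alpha^L))=\theta(y-A\tilde m)$, and the middle term of $\Psi_L(\bar\alpha^L)$ is $O(b^{-1}\log b)$. Thus $\Psi_L(\bar\alpha^L)\to\Psi(\alpha^*)$. It follows that $\Psi(\alpha)\le\Psi(\alpha^*)$, so $\alpha=\alpha^*$.

As $\alpha^L$ is bounded, it converges to $\alpha^*$. By (2.9), $\mathbf 1_{E_R}\|f_L-f_{\mathbf c}\|_*\to0$ almost surely. Convergence in law follows from (3.2).

**Step 4: Every vertex is in the support.** Let $c^*$ be a vertex of $P_0$, and choose $e$ such that $c^*$ uniquely maximizes $\langle e,\cdot\rangle$ on $P_0$. Fix $R$ large. For every $s>0$, the limiting top marks satisfy $\|G-se\|\le1$ and $\max_k\|Z_k\|\le R$ with positive probability. On this event, placing $c^*$ on the top marks gives
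$$-\langle G,\mathbf c\rangle\le\Psi(\alpha^*)\le C-\langle G,c^*\rangle,$$
with $C$ independent of $s$. Hence $\langle e,c^*-\mathbf c\rangle=O(1/s)$. For large $s$, this forces $\mathbf c$ into any prescribed neighborhood of $c^*$.

Finally, $c\mapsto f_c$ is linear, so it is constant on $P_0$ exactly when it is constant on the vertices. □

The next example, with real-valued targets, shows that the index can break a tie differently from the minimum-norm rule.

**Example 3.3.** Take $\xi_1=(1,0,\frac12)$, $\xi_2=\frac14(-1,\sqrt6,-3)$, and $\xi_3=(0,0,1)$. These vectors are linearly independent, so after a rotation they have the form $\sqrt{\omega_i}(x_i,1)$. Put $\nu=(1,1,-\frac34)$, and consider the unit vectors $u_1=(1,0,0)$, $u_2=\xi_2$, and $u_3=\xi_1+\xi_2$. Then
$$-\tfrac34\|w\|\le\eta(w)\le\max_k\langle u_k,w\rangle_+,\qquad\eta(u_k)=1,\qquad q=(1,0,0).$$
For $t=h(u_3)+\kappa\nu$, the polytope $P$ is the segment from $(\frac58,\frac38,0)$ to $(0,0,1)$. Its minimum-norm point lies strictly between the endpoints, whereas $f_L\to f_{(0,0,1)}$ in probability.

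Even a deterministic limit is approached slowly. The following bound is nonasymptotic.

**Theorem 3.4.** *Let $\Lambda=2(d+1)+8\log L$. For every training set, $L\ge2$, $\kappa>0$, and $\tau\in(0,1)$, the fitted vectors of two independent runs satisfy*
$$\mathbb P\Big(z'\ne0\ \text{ and }\ \|z-z'\|\le\frac{\tau\kappa\sqrt{2\log L}}{3\|\Xi\|\Lambda^{3/2}}\Big)\le\tau+\frac1L.$$

*Proof.* Put $Y_j=|\langle\hat\nu,h(w_j')\rangle|$ and $Y=\max_jY_j$. Let $E$ be the event $\max_j\|g_j'\|^2\le\Lambda$. Since $\mathbb Ee^{\|g_j'\|^2/4}=2^{(d+1)/2}$, we have $\mathbb P(E^c)\le1/L$. If $z'\ne0$, then $\max_j|\langle\hat\nu',h(w_j')\rangle|=1$ by (2.2). On $E$, it follows that
$$|Y-1|\le\frac{\|\Xi\|\sqrt\Lambda}{\kappa b}\|z-z'\|. \tag{3.5}$$

Condition on the first run and on the directions of the $g_j'$. The nonzero $Y_j$ are independent multiples of $\chi_{d+1}$ variables. The density $cr^de^{-r^2/2}$ of such a variable is at most $r$ times its upper tail. Hence, at values $s$ permitted by $E$, the density of $Y_j$ is at most $(\Lambda/s)\mathbb P(Y_j>s)$. For $0<a\le1/2$,
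$$\mathbb P(E,\ |Y-1|\le a)\le\int_{1-a}^{1+a}\frac\Lambda s\sum_j\mathbb P(Y_j>s)\prod_{l\ne j}\mathbb P(Y_l\le s)\,ds\le3\Lambda a,$$
because the sum is the probability that exactly one $Y_j$ exceeds $s$. Take $a=\tau/(3\Lambda)$ and use (3.5). □

**Remark 3.5.** For fixed data and $\kappa$, the bound has order $1/\log L$. Making nonzero fits agree to within $\varepsilon$ with high probability therefore requires width $\exp(\Omega(1/\varepsilon))$. The order is attained when $N=1$ and $t\|\xi_1\|>\kappa$. In that case, $z=t-\kappa/\max_j\langle\xi_1,w_j\rangle$ with probability tending to one, and two independent maxima differ by $O(b^{-2})$ in probability.

**Theorem 3.6.** *Fix $\kappa>0$. Suppose that $P=\{c\}$ and that some $k$ has $c_k>0$, $q_k<d$, and $u_k\ne\pm(0,\dots,0,1)$. Then*
$$\lim_{M\to\infty}\liminf_{L\to\infty}\mathbb P\big(M^{-1}\le\sqrt{\log L}\,\|f_L-f_L'\|_*\le M\big)=1.$$

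*Proof.* Use the coupling of Step 3 independently for the two runs, and consider widths for which both satisfy $E_R$. Each active neuron is within $O(1/b)$ of its contact point. By (3.4) and Lemma 2.1, $m-c=O(1/b)$. Thus $\limsup b\|f_L-f_L'\|_*<\infty$.

The vectors $\xi=(x,1)$ orthogonal to $u_k$ form an affine space spanning $u_k^\perp$. Choose one that is not orthogonal to any $u_l\ne\pm u_k$, nor to any of the cones carrying $\pi_k$. This is possible because those cones have dimension $d-q_k\ge1$. The image of $\pi_k$ under $\zeta\mapsto\langle\zeta,\xi\rangle$ then has no atoms.

Choose $e\in\mathbb R^d$ with $\langle u_k,(e,0)\rangle=1$, and put
$$F_L(s)=b\,(f_L-f_L')(x+se/b).$$
Since $c_k>0$, some point $j$ of $\Pi_k$ has $\alpha_j^*>0$. Its contribution to $F_L$ tends to $\epsilon_k\alpha_j^*(s-s_0)_+$, where $s_0=-\langle\zeta_j,\xi\rangle$.

Neurons near contact points other than $\pm u_k$ eventually have no kink in any fixed bounded interval. The other limiting kinks, from either run, are finite in number and almost surely differ from $s_0$. For a sufficiently small $\Delta>0$, therefore,
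$$F_L(s_0+\Delta)-2F_L(s_0)+F_L(s_0-\Delta)\to\epsilon_k\alpha_j^*\Delta\ne0.$$
Hence $\liminf b\|f_L-f_L'\|_*>0$. Fatou's lemma and (3.2) complete the proof. □

We next identify a case with an explicit limit. It also allows the effective penalty to vanish, as it does when $\lambda$ and $\sigma$ are both fixed. Let $\kappa\ge0$, and let $\nu$ be a certificate satisfying the following conditions.

(C1) All $\epsilon_k$ equal $1$, and $\langle\xi_i,u_k\rangle\ne0$ for all $i,k$.

(C2) The vectors $h(u_k)$ span a coordinate subspace $\mathbb R^I\subset\mathbb R^N$ containing $\nu$ and $t$.

(C3) The polytope $P$ in (2.5) contains a vector with all entries positive.

**Theorem 3.7.** *Assume (C1)–(C3), and let the effective penalties $\kappa_L>0$ converge to $\kappa$. Then $f_L$ converges in law to $f_{c(G)}$, where $G_1,\dots,G_K$ are independent standard Gumbel variables and $c(G)$ is the almost surely unique maximizer of $\langle G,c\rangle$ over $P$.*

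*Proof.* By (C1), $\psi_k=0$, $p_k=1$, and all $\pi_k$ have mass $(2\pi)^{-1/2}$. The limiting top heights are thus independent Gumbel variables with a common shift, which does not affect $c(G)$ by (2.4). Couple the layers so that the top marks converge and (2.3) eventually holds, almost surely. Put $y_L=t-\kappa_L\nu$.

Take $c\in P$ with positive entries. The vectors $h(w_{j_k})=a_k+O(1/b)$ lie in $\mathbb R^I$ by (C1) and converge to a spanning family. Hence there are $c^L\to c$ with $\sum_kc_k^Lh(w_{j_k})=y_L$. By (2.4), $\sum_kc^L_k=\langle\nu,y_L\rangle+O(1/b)$, so these coefficients give
$$b^2\Phi=\langle\nu,y_L\rangle\log b-\langle G,c\rangle+o(1).$$
Comparison in (2.1) also gives $\|\gamma\|_1\le\|c^L\|_1+\kappa_L\|\nu\|^2/2$ for the minimizer. Lemma 2.6 therefore applies. Together with (2.4), it yields
$$b^2\Phi(\gamma)\ge\langle\nu,y_L\rangle\log b-\langle G,m\rangle-o(1).$$

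Every limit point $\bar m$ of $m$ lies in $P$ by (2.9) and satisfies $\langle G,\bar m\rangle\ge\langle G,c\rangle$. Vectors with positive entries are dense in $P$ by (C3), so $\bar m=c(G)$. Now apply (2.9). □

## 4. Application: A bilevel classifier decided by a fair coin

We return to the classifier of [2], with two classes, one-hot targets, and a shared hidden layer. A point is assigned to the class with the larger score. The sample weights are arbitrary fixed positive numbers, so the inverse-frequency weights of [2] are included.

**Theorem 4.1.** *Let $d\ge4$. There are a nonempty open set $\mathcal U\subset(\mathbb R^d)^8$, open balls $V_+,V_-\subset\mathbb R^d$, and $\kappa_0>0$ with the following property. Take any inputs in $\mathcal U$, put the first seven in class 1 and the last in class 2, and choose any effective penalties $\kappa_L\in(0,\kappa_0]$. As $L\to\infty$:*

*(i) all training inputs are classified correctly with probability tending to $1$;*

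*(ii) all of $V_+$ is assigned to class 1 and all of $V_-$ to class 2 with probability tending to $1/2$;*

*(iii) all of $V_+$ is assigned to class 2 and all of $V_-$ to class 1 with probability tending to $1/2$.*

*In particular, for any test distribution with class 1 supported in $V_+$ and class 2 in $V_-$, the test accuracy converges in law to a Bernoulli variable with parameter $1/2$.*

*Proof.* **Step 1: A base configuration.** Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$. In $\mathbb R^5\subset\mathbb R^{d+1}$, take the seven class 1 vectors
$$\xi_0=\tfrac1{16}(4,-1,-1,-1,0),\qquad\xi_k=(0,2e_k,0),\qquad\xi_{kl}=(0,2e_k+e_l,-\tfrac12),$$
where $k,l\in\{1,2,3\}$ and $k<l$ in the last family. Let $I$ be their index set. The class 2 vector and two test vectors are
$$\xi_*=(-4,-1,-1,-1,20),\qquad\xi_+=(-\tfrac14,1,-1,-1,\tfrac{83}{32}),\qquad\xi_-=(-\tfrac14,-1,-1,-1,\tfrac{115}{32}).$$

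All ten vectors have inner product $1$ with $n=(\frac{35}8,\frac12,\frac12,\frac12,1)$. A rotation followed by multiplication by $\|n\|$ therefore puts them in the form $(x,1)$. Sample weights multiply $\xi_i$ and $t_i$ by the same positive factor. After rescaling $\nu$, these operations preserve (C1)–(C3) at $\kappa=0$ and the limiting scores. We may thus calculate in the displayed coordinates with unit weights.

For the first output, take $\nu_0=16/\sqrt{19}$, $\nu_1=\nu_2=\nu_3=1/\sqrt{19}$, and all other entries zero. Then $\sqrt{19}\,\eta(w)$ is the largest inner product of $w$ with a subset sum of $16\xi_0,\xi_1,\xi_2,\xi_3$. Sums omitting $16\xi_0$ have norm at most $\sqrt{12}$. The remaining sums are $(4,s,0)$ with $s\in\{\pm1\}^3$. Hence $\nu$ is a certificate with contact points $u_s=(4,s,0)/\sqrt{19}$.

Condition (C1) holds, and $\langle\xi_*,u_s\rangle<0$. For $i\in I$, the functions $s\mapsto\sqrt{19}\,h_i(u_s)$ are
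$$1-\tfrac1{16}(s_1+s_2+s_3),\qquad1+s_k,\qquad(1+s_k)(1+s_l/2). \tag{4.1}$$
They form a basis of the seven-dimensional space $\mathcal Q$ of polynomial functions of degree at most two on $\{\pm1\}^3$, which proves (C2). Each has mean one, so $c_s=\sqrt{19}/8$ verifies (C3) at $\kappa=0$.

**Step 2: Perturbation of the inputs.** For $\nu\in\mathbb R^I$, define
$$U_s=\nu_0\xi_0+\sum_{k=1}^3\frac{1+s_k}{2}\Big(\nu_k\xi_k+\sum_{l>k}\nu_{kl}\xi_{kl}\Big).$$
This vector is affine in $s$, so $s\mapsto\|U_s\|^2$ belongs to $\mathcal Q$ for all inputs and all $\nu$. At the base configuration, $U_s=u_s$, and the derivative of $\|U_s\|^2$ with respect to $\nu_i$ is $2h_i(u_s)$. By (4.1) and the implicit function theorem, all nearby inputs admit a continuously varying $\nu$ with $\|U_s\|=1$ for all eight $s$.

On a fixed small spherical cap around $u_s$, the perturbed function $\eta$ is positive and equals $\langle U_s,\cdot\rangle$. Outside the caps, $|\eta|<1$ by compactness. The contact points are therefore exactly the $U_s$.

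The seven functions $s\mapsto h_i(U_s)$ still lie in $\mathcal Q$ and still form a basis. Thus (C1) and (C2) persist, and
$$\ker A=\mathcal Q^\perp=\mathbb R\chi,\qquad\chi(s)=s_1s_2s_3.$$
The least-norm solution $c^0$ of $Ac=t-\kappa\nu$ varies continuously and remains positive for nearby inputs and small $\kappa$. Hence (C3) holds. The polytope $P$ is a nondegenerate segment parallel to $\chi$, whose endpoints $c^\pm$ vary continuously.

Suppose that $\kappa_L\to\kappa$. By Theorem 3.7, the first score converges in law to $f_{c^+}$ or $f_{c^-}$ according to the sign of $\sum_s\chi(s)G_s$. This variable is continuous and symmetric, so each endpoint has probability $1/2$.

**Step 3: The decisions.** We have $\langle\xi_*,\xi_i\rangle<0$ for all $i\in I$, also after perturbation. For small $\kappa$, the second output therefore satisfies (C1)–(C3) with the single contact point $\xi_*/\|\xi_*\|$. By Theorem 3.7, its score converges in probability to a deterministic function, which varies continuously with the inputs and $\kappa$.

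At the base configuration and $\kappa=0$, this function is $\langle\xi_*,\xi\rangle_+/419$, and $c^\pm=\frac{\sqrt{19}}8(1\pm\chi)$. The limiting scores are as follows.

| Test vector | Class 1, endpoint $c^+$ | Class 1, endpoint $c^-$ | Class 2 |
|---|---|---|---|
| $\xi_+$ | $1/2$ | $0$ | $431/3352$ |
| $\xi_-$ | $0$ | $1/2$ | $607/3352$ |

Both class 2 scores lie strictly between $0$ and $1/2$. On the training inputs, the limiting scores equal the one-hot targets. These strict margins persist on small balls $V_\pm$, for inputs in a small open set $\mathcal U$, and for $\kappa\in[0,\kappa_0]$.

This proves (i)–(iii) when $\kappa_L$ converges. The limiting probabilities do not depend on $\kappa$, so the general case follows by passing to subsequences. □

**Remark 4.2.** The minimum-norm point of the infinite-width polytope is $c^0$, which lies strictly between $c^+$ and $c^-$. Thus minimum-norm selection does not commute with the wide limit, even on an open set of data.

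The pseudoinverse ELM, the baseline of [2, Section 5.5], behaves differently. For distinct inputs, the functions $h_i$ have distinct kinks and are linearly independent, so the matrix $\mathbb E\,h(g_1)h(g_1)^\top$ is invertible. By the central limit theorem, the pseudoinverse score at each test point approaches a deterministic value with error $O(L^{-1/2})$ in probability.

## 5. Conclusions

The robustness to initialization observed in [2] cannot be strengthened to a guarantee for exact solutions on all training sets, or even on almost all. For a fixed positive effective penalty, Theorem 3.2 states exactly when the seed is forgotten, and Theorems 3.4 and 3.6 give logarithmic limits on the speed. Changing the upper-level objective or the convergent solver does not help, since the results apply to every lower-level minimizer.

These conclusions do not contradict the measurements in [2], which concern one dataset and 500 iterations. We have not treated early stopping, sample sizes growing with the width, or the limit law for vanishing penalties outside (C1)–(C3).

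## References

1. G. B. Huang, Q. Y. Zhu, C. K. Siew, Extreme learning machine: Theory and applications, *Neurocomputing*, **70** (2006), 489–501.
2. S. Suantai, K. Janngam, Double-inertial bilevel optimization for hybrid deep learning: Accelerating chest X-ray classification, *AIMS Math.*, **11** (2026), 20502–20534.
3. A. Rahimi, B. Recht, Random features for large-scale kernel machines, *Adv. Neural Inf. Process. Syst.*, **20** (2007).
4. M. Celentano, T. Misiakiewicz, A. Montanari, Minimum complexity interpolation in random features models, arXiv:2103.15996, 2021.
5. G. Wang, K. Donhauser, F. Yang, Tight bounds for minimum $\ell_1$-norm interpolation of noisy data, arXiv:2111.05987, 2021.
6. J. de Dios, J. Bruna, On sparsity in overparametrised shallow ReLU networks, arXiv:2006.10225, 2020.
7. L. Del Grande, C. Brune, M. Carioni, A dual certificate approach to sparsity in infinite-width shallow neural networks, arXiv:2603.17785, 2026.
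8. A. Mishkin, M. Pilanci, *Optimal sets and solution paths of ReLU networks*, In: ICML, 2023. arXiv:2306.00119.
9. S. Kim, A. Mishkin, M. Pilanci, *Exploring the loss landscape of regularized neural networks via convex duality*, In: ICLR, 2025. arXiv:2411.07729.
10. V. Duval, G. Peyré, Sparse regularization on thin grids I: The Lasso, *Inverse Probl.*, **33** (2017), 055008.
11. P. Calka, J. E. Yukich, Variance asymptotics and scaling limits for Gaussian polytopes, *Probab. Theory Relat. Fields*, **163** (2015), 259–301.
12. V. Chernozhukov, D. Chetverikov, K. Kato, Comparison and anti-concentration bounds for maxima of Gaussian random vectors, *Probab. Theory Relat. Fields*, **162** (2015), 47–70.
13. G. Papandreou, A. L. Yuille, *Perturb-and-MAP random fields: Using discrete optimization to learn and sample from energy models*, In: ICCV, 2011, 193–200.
14. A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards*, **49** (1952), 263–265.
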